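# Attainable Accuracy of Shifted Power Iterations for Fixed-Rank Approximations in Tucker Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Tucker algorithms with adaptive shifts apply $AA^\top-\alpha I$ to a block of vectors without orthogonalizing between the two multiplications. By the usual rule of thumb, $p$ such steps between orthogonalizations lose all singular values below $u^{1/(2p)}\|A\|_2$, where $u$ is the unit roundoff. This paper shows that the attainable exponent is $1/p$. With Householder QR and a short start-up phase, the computed low-rank approximation lies within $O(u^{1/p})\|A\|_2$ of the exact one. For fixed $p$, the hidden factor is polynomial in the dimensions, the number of steps and the inverse failure probability. It does not depend on the singular values or their gaps. In particular, one small QR factorization per step gives accuracy $O(u)$, even when the adaptive shifts are computed in floating point. We deduce error bounds for the randomized T-HOSVD and ST-HOSVD, and prove that the exponent is sharp in the standard model of arithmetic.

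## 1. Introduction

Tucker decomposition compresses a tensor into a small core and one factor matrix per mode. The truncated high-order singular value decomposition (T-HOSVD) [6] and its sequential variant (ST-HOSVD) [18] obtain each factor from a dominant subspace of an unfolding $A\in\mathbb R^{n\times m}$, where usually $m\gg n$. Randomized variants approximate this subspace by power iteration from a Gaussian start [9, 15]. Following the matrix algorithm of Feng *et al.* [8], Che, Wei, Wu and Yan [3] use the step

$$Q\leftarrow\operatorname{orth}\big(A(A^\top Q)-\alpha Q\big),\tag{1.1}$$

where orth is implemented by an SVD and an adaptive midpoint rule updates $\alpha$. The long matrix $A^\top Q$ is never orthogonalized.

The analysis in [3] assumes exact arithmetic, but one of its experiments raises a question. For the fast-decay tensor in [3, Table 3], with tolerance $0.5$, the relative error stays between $4.0\times10^{-8}$ and $4.8\times10^{-8}$ for all ranks from $120$ to $200$. At rank $200$ the T-HOSVD error is about $4\times10^{-13}$. The plateau is a small multiple of $\sqrt u$. Is such a barrier inherent in (1.1)?

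The established guidance suggests that it is. Halko *et al.* [9, Remark 4.3] estimate that forming $(AA^\top)^qA\Omega$ loses the singular values below $u^{1/(2q+1)}\|A\|_2$, and they orthogonalize after every multiplication; see also [13, Remark 8]. The same reasoning predicts $\sqrt u$ for (1.1). Feng *et al.* [8] skip every second orthogonalization and report little loss, but do not analyze rounding errors. Connolly *et al.* [5] give a rounding error analysis of the randomized range finder and its power iteration. For methods based on the Gram matrix, the loss of accuracy is analyzed in [14]. It can be avoided by factorizing the unfolding [12], by higher precision [2], or by preconditioning with a sketch of size proportional to $n$ [4].

The closest idea to ours is due to Horning and Nakatsukasa [11]. For rational filters with a spectral gap and an eigenvalue near a pole, they show that the second iterate is well conditioned after column scaling, so that QR orthogonalizes it accurately. The role of column scaling in accurate computation is classical [7], as is the question of how often to orthogonalize [16]. A related one-sided phenomenon is known for Lanczos bidiagonalization [1]. We know of no earlier bound for (1.1) that improves on $\sqrt u$ uniformly over all spectra.

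**Our work.** We show that the barrier is not inherent in (1.1), and we find the sharp exponent when $p$ steps separate two orthogonalizations. The following worst-case errors are relative to $\|A\|_2$, with polynomial factors omitted.

| Orthogonalization | $p=1$ | General $p$ | Result |
|---|---|---|---|
| Only normwise stable | at least $u^{1/2}$ | at least $u^{1/(2p)}$ | Theorem 5.1 |
| Householder QR, with start-up phase | at most $u$ | exactly $u^{1/p}$ | Theorems 4.1, 4.2 and 5.1 |

The mechanism is easiest to see for $p=1$ and $\|A\|_2=1$. The $a$-th column of $Q$ is orthogonal to the earlier columns, so its product with $A^\top$ has size about $\sigma_a$. The second multiplication therefore commits an error of size $u\sigma_a$, not $u$, against a signal of size $\sigma_a^2$. Householder QR respects this grading of the columns. The main task is to prove that the grading survives any number of steps, with arbitrary rounding errors and no spectral gap.

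### 1.1. Organization

Section 2 gives the rounding model and the problem. Section 3 describes the algorithms and their cost. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes the paper.

## 2. Preliminary

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $e_a$ for a coordinate vector. The symbol $[A]_r$ denotes a best rank-$r$ approximation, and $\Delta_r(A)=\|A-[A]_r\|$. Absolute values and inequalities between matrices are entrywise. The matrix $[B;C]$ is $B$ stacked above $C$, and $B_{[j]}$ consists of the first $j$ columns of $B$.

### 2.1. Overview of Tucker decomposition

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ have unfoldings $A_{(k)}$, and let $U_k\in\mathbb R^{n_k\times r_k}$ be orthonormal. Let $B_k$ be the mode-$k$ unfolding of $\mathcal A\times_1U_1^\top\cdots\times_{k-1}U_{k-1}^\top$. By [18],

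$$\|\mathcal A-\mathcal A\times_1U_1U_1^\top\cdots\times_dU_dU_d^\top\|^2=\sum_{k=1}^d\|(I-U_kU_k^\top)B_k\|^2\le\sum_{k=1}^d\|(I-U_kU_k^\top)A_{(k)}\|^2,\tag{2.1}$$

and $\Delta_{r_k}(B_k)\le\Delta_{r_k}(A_{(k)})$.

### 2.2. The rounding model and the proposed problem

We exclude overflow and underflow, and assume that the following bounds hold for some $\epsilon\in[u,1]$.

**(M1)** The computed products $Ax$ and $A^\top x$ have errors at most $\epsilon\|A\|_2\|x\|$. For $\alpha\ge0$, the computed $z-\alpha x$ has error at most $\epsilon(\|z\|+\alpha\|x\|)$.

**(M2)** The QR factorization of $Y$ returns $\widehat Q$ and an upper triangular $R$. For some exactly orthonormal $Q$ and every $a$,
$$\|(QR-Y)e_a\|\le\epsilon\|Ye_a\|,\qquad\|(\widehat Q-Q)e_a\|\le\epsilon.$$

**(M3)** The computed smallest singular value $\mu\ge0$ of $R$ satisfies, for every unit vector $x$,
$$\mu\le\|Rx\|+\epsilon\sum_a\|Re_a\|\,|x_a|.$$
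The average of two numbers is computed with relative error at most $\epsilon$.

**(M4)** Let $\widehat U$ be the computed product of $\widehat Q$ with the $r$ leading left singular vectors of $\widehat Q^\top A$. Then $\|\widehat U-U\|\le\epsilon$, where $U=QV$ and $V$ holds $r$ leading left singular vectors of $Q^\top A+D$ for some $\|D\|\le\epsilon\|A\|_2$. A computed product $\mathcal G\times_k\widehat U^\top$ differs from $\mathcal G\times_kU^\top$ by at most $\epsilon\|\mathcal G\|$.

Ordinary matrix multiplication, Householder QR and a backward stable SVD satisfy (M1), (M2) and (M4), with $\epsilon$ equal to $u$ times a low-degree polynomial in the dimensions [10, Chapters 3 and 19]. For (M3), take $\mu=0$ if $R$ is singular. Otherwise compute $X\approx R^{-1}$ row by row by substitution, and take $\mu=1/\|X\|_2$. For $R$ of order $l$, we have $|XR-I|\le\gamma|X||R|$ with $\gamma=lu/(1-lu)$ [10, Theorem 8.5]. Hence
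$$1\le\|X\|_2\Big(\|Rx\|+\gamma\sqrt l\sum_a\|Re_a\|\,|x_a|\Big).$$
This gives (M3), because $\|X\|_2$ is computed with small relative error.

**Problem 1.** Suppose that $p$ shifted power steps separate two orthogonalizations. How far can the computed low-rank approximation be from the exact one, uniformly over all spectra?

## 3. The proposed algorithms

### 3.1. Shifted power iteration in cycles

We divide $q\ge1$ steps into cycles of positive lengths $p_1,\dots,p_T$. Put $t_0=0$ and $t_c=p_1+\dots+p_c$, so that $t_T=q$. We require

$$p_c\le\min\{p,\ t_{c-1}+1\},\qquad c=1,\dots,T.\tag{3.1}$$

Thus the lengths may be $1,2,4,\dots$ until they reach $p$. For $p=1$ there is no start-up phase.

**Algorithm 1** (shifted power iteration with one QR factorization per cycle).

*Input:* $A\in\mathbb R^{n\times m}$, $\Omega\in\mathbb R^{m\times l}$, a rank $r<l<n$, the cycle lengths, and shifts $\alpha_1,\dots,\alpha_q$.

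1. Compute $[\widehat Q,R]=\operatorname{qr}(A\Omega)$.
2. For $c=1,\dots,T$:
   - set $Y=\widehat Q$;
   - for $t=t_{c-1}+1,\dots,t_c$, update $Y=A(A^\top Y)-\alpha_tY$;
   - compute $[\widehat Q,R]=\operatorname{qr}(Y)$.
3. Return $\widehat U$, the product of $\widehat Q$ with the $r$ leading left singular vectors of $\widehat Q^\top A$.

For $p=1$, the shifts may be generated by the midpoint rule of [3, 8]:

$$\alpha_1=0,\qquad\alpha_{t+1}=\max\{\alpha_t,(\mu_t+\alpha_t)/2\}.\tag{3.2}$$

Here $\mu_t$ is the smallest singular value of the factor $R$ of step $t$, computed as in (M3). In exact arithmetic, this produces the same subspaces and shifts as (1.1). Step 3 is the usual Rayleigh–Ritz truncation.

**Algorithm 2** (randomized T-HOSVD and ST-HOSVD).

*Input:* $\mathcal A$, ranks $r_k$, oversampling parameters $s_k$, and the parameters of Algorithm 1.

1. Set $\mathcal G=\mathcal A$.
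2. For $k=1,\dots,d$:
   - set $M_k=A_{(k)}$ in the T-HOSVD case and $M_k=G_{(k)}$ in the ST-HOSVD case;
   - draw a new standard Gaussian matrix $\Omega_k$ with $l_k=r_k+s_k$ columns;
   - obtain $\widehat U_k$ by applying Algorithm 1 to $M_k$ and $\Omega_k$;
   - update $\mathcal G=\mathcal G\times_k\widehat U_k^\top$.
3. Return $\mathcal G,\widehat U_1,\dots,\widehat U_d$, which represent $\widehat{\mathcal A}=\mathcal G\times_1\widehat U_1\cdots\times_d\widehat U_d$.

### 3.2. Computational complexity

Algorithm 1 uses $2q+2$ block products with $A$ or $A^\top$. It also needs $O(Tnl^2)$ operations for QR, $O(ql^3)$ for (3.2), and $O(ml^2)$ once in Step 3. Orthogonalizing after every multiplication would add $O(qml^2)$ operations. Moreover, $A(A^\top Y)$ can be accumulated column by column, so each step reads the unfolding once and stores no $m\times l$ matrix.

## 4. Theoretical analysis

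The model is invariant under scaling, so let $\|A\|_2=1$. We may assume $n\le m$: otherwise append zero columns to $A$ and Gaussian rows to $\Omega$, which does not affect the computation.

Write $A=U_A\Sigma V_A^\top$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ in decreasing order. Let $G=V_A^\top\Omega$, and suppose that its leading $j\times j$ blocks $G_j$ are invertible for $j\le l$. Define

$$\kappa=\|\Omega\|\max_{j\le l}\|G_j^{-1}\|_2\ge1,\qquad\eta=C_p\,q^2l\kappa^4\epsilon,\qquad\rho=\max\{\sigma_l,\eta^{1/p}\},$$

where $C_p\ge1$ is a sufficiently large constant depending only on $p$. Set

$$\xi=\eta+\frac{\eta^2}{\rho^{2p-1}}=\eta+\min\Big\{\eta^{1/p},\frac{\eta^2}{\sigma_l^{2p-1}}\Big\}.$$

We call a shift *admissible* if

$$0\le\alpha\le\frac12\Big(1+\frac1{4q}\Big)\rho^2.$$

This includes zero and the whole range $[0,\sigma_l^2/2]$ considered in [3, 8]. Let $P$ be the orthogonal projector onto the range of the exact matrix

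$$\prod_{t=1}^q(AA^\top-\alpha_tI)\,A\Omega,\tag{4.1}$$

formed with the shifts actually used.

**Theorem 4.1.** (Proof in Section 4.2.) Suppose that (3.1) holds, that $\eta\le1$, and that the shifts are admissible. Let $Q$ and $U$ be the orthonormal matrices that (M2) and (M4) associate with the output of Algorithm 1. Then

$$\|QQ^\top A-PA\|\le13\sqrt l\,\kappa\,\xi,\tag{4.2}$$

$$\|A-UU^\top A\|\le\|A-[PA]_r\|+15\sqrt l\,\kappa\,\xi.\tag{4.3}$$

**Theorem 4.2.** (Proof in Section 4.3.) Let $p=1$ and $\eta\le1$. Then the shifts computed in floating point by (3.2) are admissible. Hence (4.2) and (4.3) hold with $\xi\le2C_1q^2l\kappa^4\epsilon$.

**Theorem 4.3.** (Proof in Section 4.4.) Let $s_k\ge2$, $l_k<n_k$ and $0<\delta<1$, and assume (3.1). Suppose either that the shifts of each mode lie in $[0,\sigma_{l_k}(M_k)^2/2]$, or that $p=1$ and (3.2) is used. There is a polynomial $K$ in $n_1\cdots n_d$, $q$ and $1/\delta$, with coefficients depending only on $p$, for which the following holds. If $K\epsilon^{1/p}\le1$, then with probability at least $1-\delta$, Algorithm 2 satisfies

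$$\|\mathcal A-\widehat{\mathcal A}\|\le\left(\sum_{k=1}^d\Big(1+\frac{8d\,r_k\gamma_k^{4q}}{(s_k-1)\delta}\Big)\Delta_{r_k}(A_{(k)})^2\right)^{1/2}+K\epsilon^{1/p}\|\mathcal A\|.$$

Here $\gamma_k=\sigma_{r_k+1}(M_k)/\sigma_{r_k}(M_k)\le1$, with $0/0=0$.

**Remark 4.4.** Theorem 4.1 is deterministic and allows $A$ to be rank deficient. The matrix $[PA]_r$ is a best rank-$r$ approximation to $A$ with columns in the range of $P$. So any exact-arithmetic Frobenius error bound for this subspace carries over with one additive term. The first term in Theorem 4.3 is the standard bound of [9, 15]; the new content is the second term.

**Remark 4.5.** The polynomial factors are not optimized, and $C_p$ grows exponentially with $p$. For large problems in double precision, the condition $\eta\le1$ will typically fail. The theorems determine the dependence on $u$ and on the spectrum; they do not predict the number of correct digits.

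### 4.1. Basic lemmas

**Lemma 4.6.** If $\Omega$ is standard Gaussian, then $\kappa\le8\sqrt m\,l^2\delta^{-3/2}$ with probability at least $1-\delta$.

*Proof.* Each $G_j$ is standard Gaussian, so $\mathbb P\{\|G_j^{-1}\|_2\ge x\}\le2.35\sqrt j/x$ by [17, Theorem 3.3]. Take $x=5l^{3/2}/\delta$ and sum over $j$; the total is less than $\delta/2$. By Markov's inequality, $\|\Omega\|^2\le2ml/\delta$ except with probability $\delta/2$. ∎

From now on, vectors in $\mathbb R^n$ are written in the basis $U_A$. The notation $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $p$ and **not** on the choice of $C_p$.

Put $\bar\sigma_a=\max\{\sigma_a,\rho\}$ and $\bar\Sigma=\operatorname{diag}(\bar\sigma_a)$. Let $l_*\ge1$ be the number of indices $a\le l$ with $\sigma_a\ge\rho$. Then $\bar\sigma_a=\sigma_a$ for $a\le l_*$, and $\bar\sigma_a=\rho$ for $a>l_*$. Also,
$$\epsilon\le\eta\le\rho^p\le\rho\le\bar\sigma_a\le1.$$
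When $j$ is fixed, we split a diagonal matrix as $L=\operatorname{diag}(L',L'')$, with $L'$ of order $j$.

**Lemma 4.7.** An admissible shift satisfies $|\sigma_b^2-\alpha|\le\bar\sigma_b^2$ for all $b$, and $\sigma_a^2-\alpha\ge\frac38\bar\sigma_a^2$ for $a\le l_*$. If $a\le l_*$, $b>a$, and $\mathcal I$ is a set of at most $q$ steps with admissible shifts, then

$$\prod_{t\in\mathcal I}\frac{|\sigma_b^2-\alpha_t|}{\sigma_a^2-\alpha_t}\le2\Big(\frac{\bar\sigma_b}{\bar\sigma_a}\Big)^{2|\mathcal I|}\le2.\tag{4.4}$$

*Proof.* The first two bounds follow from $\alpha\le\frac58\rho^2$. If $\sigma_b^2\ge\alpha_t$, the corresponding factor is at most $\sigma_b^2/\sigma_a^2$. Otherwise it is at most
$$\frac{\alpha_t}{\sigma_a^2-\alpha_t}\le\frac{4q+1}{4q-1}\cdot\frac{\rho^2}{\sigma_a^2}\le\Big(1+\frac2{3q}\Big)\frac{\bar\sigma_b^2}{\bar\sigma_a^2}.$$
Finally, $(1+2/(3q))^q\le e^{2/3}<2$. ∎

**Lemma 4.8.** Let $F\in\mathbb R^{(n-j)\times j}$ and $\Psi=[\Psi_1;\Psi_2]\in\mathbb R^{n\times j}$, with $\Psi_1$ square. Let $W'$ be invertible and satisfy $\|W'\Psi_1W'^{-1}\|\le\frac12$. Then $[I;F]+\Psi$ has the same range as some $[I;F^+]$, and
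$$\|(F^+-F)W'^{-1}\|\le2\,\|[-F,I]\Psi W'^{-1}\|.$$

*Proof.* Take $F^+=(F+\Psi_2)(I+\Psi_1)^{-1}$. Then
$$(F^+-F)W'^{-1}=(\Psi_2-F\Psi_1)W'^{-1}(I+W'\Psi_1W'^{-1})^{-1}.\qquad∎$$

### 4.2. Proof of Theorem 4.1

We track the spans of the first $j$ columns for all $j\le l_*$ simultaneously.

Write $G_{[j]}G_j^{-1}=[I;\Gamma]$, so that $\|\Gamma\|\le\kappa$. In exact arithmetic, the first $j$ columns after $t$ steps have the same range as $[I;X_j^{(t)}]$, where for $a\le j<b$,
$$(X_j^{(t)})_{ba}=\Gamma_{ba}\frac{\sigma_b}{\sigma_a}\prod_{\tau\le t}\frac{\sigma_b^2-\alpha_\tau}{\sigma_a^2-\alpha_\tau}.$$
By (4.4),

$$|(X_j^{(t)})_{ba}|\le2|\Gamma_{ba}|(\bar\sigma_b/\bar\sigma_a)^{2t+1}.\tag{4.5}$$

Define diagonal matrices $W$ and $N_i$ with entries

$$w_a=\frac{\eta}{\bar\sigma_a}+\frac{\eta^2}{\bar\sigma_a^{2p}},\qquad\nu_{i,a}=\bar\sigma_a^i+\eta.$$

The entries of $N_i$ are nonincreasing in $a$, and constant for $a>l_*$. Since $\eta\le\rho^p$, we have

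$$w_a\le2,\qquad\eta\le w_a\bar\sigma_a\le\xi,\qquad w_a\bar\sigma_a^i\le2(\rho^i+\eta)\quad(0\le i\le2p).\tag{4.6}$$

For the last bound with $i\ge1$, use $\eta\bar\sigma_a^{i-1}\le\eta$ and $\eta^2\bar\sigma_a^{i-2p}\le\rho^i$.

We call an orthonormal $Q=[q_1,\dots,q_l]$ *accurate at time $t$* if, for every $j\le l_*$, the matrix $Q_{[j]}$ has the same range as $Z_j=[I;F_j]$, where

$$\|(F_j-X_j^{(t)})W'^{-1}\|\le1.\tag{4.7}$$

The next lemma shows that accuracy forces the columns to be graded.

**Lemma 4.9.** Let $Q$ be accurate at time $t$, with $\alpha_1,\dots,\alpha_t$ admissible. Let $0\le i\le\min\{2t+1,2p\}$ and $j\le l_*$. Then:

(a) $\|N_iq_a\|\le7\kappa\,\nu_{i,a}$ and $\|N_i^{-1}q_a\|\le7\kappa/\nu_{i,a}$ for all $a\le l$;

(b) $\|N_i'\,Q_{[j]}^\top Z_j\,N_i'^{-1}\|\le49\sqrt l\,\kappa^2$;

(c) if $|\widetilde F|\le2|F_j|$, then $\|[-\widetilde F,I]N_i\|_2\le14\kappa\,\nu_{i,j}$.

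*Proof.* Drop the index $i$. For $a<b$ we have $\nu_a/\nu_b\le(\bar\sigma_a/\bar\sigma_b)^i$. By (4.6), we also have $w_a\nu_a\le4\nu_b$. So (4.5) and (4.7) show that

$$H_j:=N''^{-1}F_jN'\quad\text{satisfies}\quad\|H_j\|\le2\kappa+4\le7\kappa-1.$$

(a) The first bound is trivial for $a=1$. For $a>1$, take $j=\min\{a-1,l_*\}$. Since $q_a$ is orthogonal to $Z_j$, it equals $[-F_j^\top z;z]$ with $\|z\|\le1$. Then $Nq_a=[-H_j^\top;I]N''z$, and $\|N''\|_2=\nu_{j+1}=\nu_a$.

The second bound is trivial for $a>l_*$, because $\nu_a$ is then the smallest entry of $N$. For $a\le l_*$, take $j=a$ and write $q_a=Z_jz$ with $\|z\|\le1$. Then $N^{-1}q_a=[I;H_j]N'^{-1}z$.

(b) The matrix equals $(N^{-1}Q_{[j]}N')^\top(NZ_jN'^{-1})$. By (a), the first factor has Frobenius norm at most $7\kappa\sqrt l$. The second has spectral norm at most $7\kappa$, since $|N''F_jN'^{-1}|\le|H_j|$.

(c) We have $[-\widetilde F,I]N=N''[-N''^{-1}\widetilde FN',I]$ and $|N''^{-1}\widetilde FN'|\le2|H_j|$. ∎

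Graded columns in turn commit graded rounding errors.

**Lemma 4.10.** Let $Q$ be as in Lemma 4.9. Run a cycle of length $h\le\min\{p,t+1\}$ from the corresponding $\widehat Q$, with admissible shifts. Put $L=\prod_{\tau=1}^h(\Sigma^2-\alpha_{t+\tau}I)$. Then the next QR factors satisfy

$$Q^+R=LQ+\sum_{i=0}^{2h-1}\bar\Sigma^{\,2h-1-i}E_i,\qquad\|E_ie_a\|\lesssim\kappa\epsilon\,\nu_{i,a}.\tag{4.8}$$

Moreover, $\|Re_a\|\lesssim\kappa\,\nu_{2h-1,a}$.

*Proof.* Fix $a$, and let $y_\tau$ be the computed $a$-th column after $\tau$ steps of the cycle. Thus $\|y_0-q_a\|\le\epsilon$.

Since $\epsilon$ and every shift are at most $\rho$, both $\epsilon\|y\|$ and $\alpha\|y\|$ are at most $\|\bar\Sigma y\|$. In particular, the computed $A^\top y_\tau$ has norm at most $2\|\bar\Sigma y_\tau\|$. By (M1),

$$y_{\tau+1}=(\Sigma^2-\alpha_{t+\tau+1}I)y_\tau+\Sigma f_\tau+g_\tau,\qquad\|f_\tau\|\le\epsilon\|y_\tau\|,\quad\|g_\tau\|\le7\epsilon\|\bar\Sigma y_\tau\|.\tag{4.9}$$

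It follows that $\|y_{\tau+1}\|\le9\|\bar\Sigma y_\tau\|\le9\|y_\tau\|$. Hence $\|y_\tau\|\lesssim1$, and $y_\tau$ differs from the exact image of $q_a$ by $\lesssim\epsilon\le\eta$.

For $\tau\le h-1$ we have $2\tau+1\le\min\{2t+1,2p\}$. Lemmas 4.7 and 4.9(a) therefore give
$$\|y_\tau\|\lesssim\|\bar\Sigma^{2\tau}q_a\|+\eta\lesssim\kappa\,\nu_{2\tau,a},\qquad\|\bar\Sigma y_\tau\|\lesssim\|\bar\Sigma^{2\tau+1}q_a\|+\eta\lesssim\kappa\,\nu_{2\tau+1,a}.$$

Now unroll (4.9). There are four kinds of errors.

- The vector $f_\tau$ is multiplied by a diagonal matrix bounded in absolute value by $\bar\Sigma^{2h-1-2\tau}$. It contributes to $E_{2\tau}$.
- The vector $g_\tau$ is multiplied by one bounded by $\bar\Sigma^{2h-2-2\tau}$. It contributes to $E_{2\tau+1}$.
- The initial error $y_0-q_a$ is multiplied by $L$, and $|L|\le\bar\Sigma^{2h-1}$. It contributes to $E_0$.
- The QR error is at most $\epsilon\|y_h\|\le9\epsilon\|\bar\Sigma y_{h-1}\|$. It contributes to $E_{2h-1}$.

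This proves (4.8). Finally, $\|Re_a\|\le2\|y_h\|\le18\|\bar\Sigma y_{h-1}\|$. ∎

We now prove by induction that the orthonormal factor after cycle $c$ is accurate at time $t_c$. Fix $j\le l_*$. Because $R$ is upper triangular, the first $j$ columns of $Q^+R$ lie in the range of $Q^+_{[j]}$.

**Step 1: the start.** By (M1) and (M2), the first factorization satisfies $QR=\Sigma G+E$ with $\|E\|\le3\epsilon\|\Omega\|$. Multiplying its first $j$ columns by $G_j^{-1}\Sigma'^{-1}$ gives $[I;X_j^{(0)}]+\Psi$. By (4.6), $\|\Psi W'^{-1}\|\le3\kappa\epsilon/\eta$. Also $\|W'\|_2\le2$ and $\|[-X_j^{(0)},I]\|_2\le2\kappa$. For large $C_p$, Lemma 4.8 applies and gives

$$\|(F_j-X_j^{(0)})W'^{-1}\|\le\frac{12\kappa^2\epsilon}{\eta}\le\frac1{4q}.\tag{4.10}$$

**Step 2: one cycle.** Suppose that $Q$ is accurate at time $t=t_{c-1}$, and let $h=p_c$. Multiply the first $j$ columns of (4.8) by $Q_{[j]}^\top Z_jL'^{-1}$. Since $Q_{[j]}Q_{[j]}^\top Z_j=Z_j$, the result is $[I;\widetilde F]+\Psi$, where

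$$\widetilde F=L''F_jL'^{-1},\qquad\Psi=\sum_{i=0}^{2h-1}\bar\Sigma^{\,i^*}\Theta_i\,N_i'L'^{-1},\qquad i^*=2h-1-i,$$

and
$$\Theta_i=\big((E_i)_{[j]}N_i'^{-1}\big)\big(N_i'Q_{[j]}^\top Z_jN_i'^{-1}\big).$$
Lemmas 4.9(b) and 4.10 give $\|\Theta_i\|\lesssim l\kappa^3\epsilon$.

By (4.4), $|\widetilde F|\le2|F_j|$. Thus Lemma 4.9(c) and (4.6) bound the factors that will multiply $\Theta_i$ on the left:

$$\|[-\widetilde F,I]\bar\Sigma^{\,i^*}\|_2\le14\kappa\,\nu_{i^*,j},\qquad\|W'\bar\Sigma'^{\,i^*}\|_2\le2\nu_{i^*,j}.$$

For the factor on the right, let $a\le j$. Since $i+i^*=2h-1$ and $h\le p$,

$$\nu_{i^*,j}\,\nu_{i,a}\le\nu_{i^*,a}\,\nu_{i,a}\le\bar\sigma_a^{2h-1}+3\eta\le\frac{3\bar\sigma_a^{2h}w_a}{\eta}.$$

Lemma 4.7 gives $L_{aa}\ge(3/8)^h\bar\sigma_a^{2h}$. Therefore $\nu_{i^*,j}\|N_i'L'^{-1}W'^{-1}\|_2\lesssim1/\eta$. Combining these bounds, with $\Psi_1$ the top block of $\Psi$,

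$$\|W'\Psi_1W'^{-1}\|\lesssim\frac{l\kappa^3\epsilon}{\eta},\qquad\|[-\widetilde F,I]\Psi W'^{-1}\|\lesssim\frac{l\kappa^4\epsilon}{\eta}=\frac1{C_pq^2}.$$

For large $C_p$, Lemma 4.8 shows that $Q^+_{[j]}$ has the same range as $[I;F_j^+]$, where

$$\|(F_j^+-L''F_jL'^{-1})W'^{-1}\|\le\frac1{4q}.\tag{4.11}$$

**Step 3: accumulation.** The exact matrices satisfy $X_j^{(t_c)}=L''X_j^{(t_{c-1})}L'^{-1}$. So $F_j^+-X_j^{(t_c)}$ is a sum of at most $q+1$ local errors, each bounded by (4.10) or (4.11). The later cycles multiply each entry of a local error by a product of the form (4.4), whose absolute value is at most $2$. The weighted norm of the sum is therefore at most $2(q+1)/(4q)\le1$. This completes the induction.

**Step 4: the projectors.** Take $j=l_*$ and $t=q$. Write $X=X_j^{(q)}$, $Z=[I;X]$ and $E=F_j-X$. Let $\Pi$ and $\widehat\Pi$ be the orthogonal projectors onto the ranges of $Z$ and $Z+[0;E]$. By (4.6) and (4.7),
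$$\|E\Sigma'\|\le\xi,\qquad\|E\|\le\xi/\rho.$$
Decompose

$$\Sigma=Z\Sigma'[I,0]+S,\qquad S=\begin{pmatrix}0&0\\-X\Sigma'&\Sigma''\end{pmatrix}.\tag{4.12}$$

By (4.5), $\|X\Sigma'\|\le2\kappa\rho$, so $\|S\|_2\le3\kappa\rho$.

We have $(I-\widehat\Pi)Z=-(I-\widehat\Pi)[0;E]$ and $\|Z^\dagger\|_2\le1$. Since $\Pi$ and $\widehat\Pi$ have equal rank,
$$\|\widehat\Pi-\Pi\|=\sqrt2\,\|(I-\widehat\Pi)\Pi\|\le\sqrt2\,\xi/\rho.$$
Consequently,

$$\|(\widehat\Pi-\Pi)\Sigma\|\le\|E\Sigma'\|+\|\widehat\Pi-\Pi\|\,\|S\|_2\le6\kappa\xi.$$

If $l_*=l$, then $\Pi=P$ and $\widehat\Pi=QQ^\top$, and (4.2) follows.

Otherwise $\rho=\eta^{1/p}\le\xi$. The matrices $P-\Pi$ and $QQ^\top-\widehat\Pi$ are orthogonal projectors of rank at most $l$. They annihilate $Z$ and $Z+[0;E]$, respectively. By (4.12),
$$\|(P-\Pi)\Sigma\|\le3\sqrt l\,\kappa\xi,\qquad\|(QQ^\top-\widehat\Pi)\Sigma\|\le\xi+3\sqrt l\,\kappa\xi.$$
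Adding the three bounds proves (4.2).

**Step 5: truncation.** Write $[PA]_r=PA\Pi_r$, where $\Pi_r$ is an orthogonal projector of rank at most $r$. With $D$ from (M4), put $\widetilde A=A+QD$. Then $UU^\top\widetilde A$ is a best approximation to $\widetilde A$ among matrices of rank at most $r$ with columns in the range of $Q$. One such matrix is $QQ^\top A\Pi_r$. Hence

$$\|A-UU^\top A\|\le\|A-UU^\top\widetilde A\|\le\|A-QQ^\top A\Pi_r\|+2\epsilon\le\|A-[PA]_r\|+\|QQ^\top A-PA\|+2\epsilon.$$

This proves (4.3). ∎

### 4.3. Proof of Theorem 4.2

The rule (3.2) never decreases the shift, so errors in $\mu_t$ can accumulate. We must keep them small relative to $\rho^2$, which may be far below $u$.

Suppose that $\alpha_1,\dots,\alpha_t$ are admissible, and write $\alpha=\alpha_t$. The induction in Section 4.2 uses only the shifts already applied. So the matrix $Q$ entering step $t$ is accurate at time $t-1$. Since $\bar\sigma_a\le\nu_{1,a}\le2\bar\sigma_a$, Lemma 4.10 gives

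$$Q^+R=(\Sigma^2-\alpha I)Q+\bar\Sigma E_0+E_1,$$

with $\|E_0e_a\|\lesssim\kappa\epsilon$, $\|E_1e_a\|\lesssim\kappa\epsilon\bar\sigma_a$ and $\|Re_a\|\lesssim\kappa\bar\sigma_a$.

The set $J=\{a:\sigma_a>\rho\}$ has fewer than $l$ elements. Choose a unit vector $x$ such that the entries of $Q^+Rx$ indexed by $J$ vanish, and put $v=Qx$. By Lemma 4.9(a),
$$|x_a|=|q_a^\top v|\le\|\bar\Sigma^{-1}q_a\|\,\|\bar\Sigma v\|\lesssim\kappa\|\bar\Sigma v\|/\bar\sigma_a.$$
Hence, for $\zeta=Cl\kappa^2\epsilon$ with an absolute constant $C\ge1$,

$$\|E_0x\|\le\zeta,\qquad\|E_1x\|\le\zeta\|\bar\Sigma v\|,\qquad\epsilon\sum_a\|Re_a\|\,|x_a|\le\zeta\|\bar\Sigma v\|.$$

For large $C_1$, we have $\zeta\le\eta/(32q^2)\le\rho/(32q^2)$.

For $a\in J$, the choice of $x$ gives $(\sigma_a^2-\alpha)v_a=-\sigma_a(E_0x)_a-(E_1x)_a$. Outside $J$ we have $\bar\sigma_a=\rho$. By Lemma 4.7,
$$\|\bar\Sigma v\|\le\rho+\frac83\zeta\Big(1+\frac{\|\bar\Sigma v\|}{\rho}\Big),\qquad\text{so}\qquad\|\bar\Sigma v\|\le2\rho.$$

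Only the entries outside $J$ contribute to $\|Rx\|=\|Q^+Rx\|$. Therefore
$$\|Rx\|\le\max\{\rho^2-\alpha,\alpha\}+3\zeta\rho.$$
By (M3), $\mu_t\le\max\{\rho^2-\alpha,\alpha\}+5\zeta\rho$. Including the rounding error of the average, we obtain
$$\alpha_{t+1}\le\max\{\rho^2/2,\alpha_t\}+4\zeta\rho.$$
Since $\alpha_1=0$, it follows for $t<q$ that
$$\alpha_{t+1}\le\frac{\rho^2}2+4q\zeta\rho\le\frac{\rho^2}2\Big(1+\frac1{4q}\Big).$$
So $\alpha_{t+1}$ is admissible. Finally, $\xi=\eta+\eta^2/\rho\le2\eta$. ∎

### 4.4. Proof of Theorem 4.3

Fix a mode and condition on the earlier modes. Then $M_k$ is fixed and $\Omega_k$ is standard Gaussian. The case $M_k=0$ is trivial, so put $A=M_k/\|M_k\|_2$ and drop the index $k$.

Split $G=[G^{(1)};G^{(2)}]$ and $\Sigma$ after row $r$. By [9, Propositions 10.1 and 10.2],
$$\mathbb E\,\|\Sigma''G^{(2)}G^{(1)\dagger}\|^2=\frac r{s-1}\Delta_r(A)^2.$$
By Markov's inequality and Lemma 4.6, with probability at least $1-\delta/d$,

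$$\|\Sigma''G^{(2)}G^{(1)\dagger}\|^2\le\frac{2dr}{(s-1)\delta}\Delta_r(A)^2,\qquad\kappa\le8\sqrt m\,l^2(2d/\delta)^{3/2}.$$

For large enough $K$, this event implies $\eta\le1$. The shifts are admissible by assumption or by Theorem 4.2.

First suppose that $\sigma_{r+1}\ge\eta^{1/p}$, so that $\sigma_{r+1}\ge\rho$. Multiply (4.1) on the right by $G^{(1)\dagger}\prod_t(\Sigma'^2-\alpha_tI)^{-1}$. The result is $[\Sigma';B]$, and (4.4) gives $|B|\le2\gamma^{2q}|\Sigma''G^{(2)}G^{(1)\dagger}|$. Comparing $\Sigma$ with the rank-$r$ matrix $[\Sigma';B][I,0]$ yields
$$\|A-[PA]_r\|^2\le\Delta_r(A)^2+\|B\|^2\le\beta^2\Delta_r(A)^2,\qquad\beta^2:=1+\frac{8dr\gamma^{4q}}{(s-1)\delta}.$$

Next suppose that $\sigma_{r+1}<\eta^{1/p}$. Then $l_*\le r$ and $\rho=\eta^{1/p}$, and (4.12) gives
$$\|A-[PA]_r\|\le\|S\|\le\Delta_r(A)+(\sqrt r+2\kappa)\eta^{1/p}.$$

We have $\xi\le2\eta^{1/p}$. So in both cases (4.3) gives, for a polynomial $K'$ of the stated kind,
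$$\|(I-U_kU_k^\top)M_k\|\le\beta_k\Delta_{r_k}(M_k)+K'\epsilon^{1/p}\|M_k\|.$$
This holds for all modes with probability at least $1-\delta$.

In the T-HOSVD case, $M_k=A_{(k)}$. In the ST-HOSVD case, (M4) gives $\|M_k-B_k\|\le2d\epsilon\|\mathcal A\|$, and hence $\Delta_{r_k}(M_k)\le\Delta_{r_k}(A_{(k)})+2d\epsilon\|\mathcal A\|$. In both cases, (M4) also shows that $\widehat{\mathcal A}$ differs from $\mathcal A\times_1U_1U_1^\top\cdots\times_dU_dU_d^\top$ by $O(d\epsilon)\|\mathcal A\|$. The theorem now follows from (2.1) and the triangle inequality in $\mathbb R^d$. ∎

## 5. Examples

The examples in this section are analytic; no numerical experiments are reported.

### 5.1. A test matrix

Let
$$v_1=\tfrac12(1,1,1,1)^\top,\qquad v_2=\tfrac12(1,1,-1,-1)^\top,\qquad v_3=\tfrac12(1,-1,1,-1)^\top,$$
and put
$$A=v_1v_1^\top+\sigma v_2v_2^\top,\qquad0<\sigma\le\tfrac12.$$
Take $l=2$, a standard Gaussian $\Omega$, and zero shifts. Almost surely, $PA=A$.

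In the *standard model* [10, Section 2.2], each scalar operation returns its exact result times $1+\theta$, where $\theta$ is arbitrary subject to $|\theta|\le u$. In this model, every vector $f$ with $\|f\|\le u\|x\|/8$ can occur as the error in $Ax$. To see this, perturb each product $A_{ab}x_b$ by the factor $1+\theta_a\operatorname{sign}(x_b)$, and add exactly. The error in entry $a$ is $\theta_a(A|x|)_a$. All entries of $A$ are at least $1/8$, so $(A|x|)_a\ge\|x\|/8$.

### 5.2. Lower bounds

**Theorem 5.1.** Suppose that the last cycle has length $p$, and let $\mathrm{err}=\|QQ^\top A-PA\|$.

(a) Even with exact QR factorizations, the standard model permits
$$\mathrm{err}\ge2^{-8}\min\{\sigma,\ u^2/\sigma^{2p-1}\}.$$

(b) If this is the only cycle, then with probability at least $1/5$ the standard model permits
$$\mathrm{err}\ge2^{-6}\min\{\sigma,\ u/\sigma^{2p-2}\}.$$

(c) Suppose that the last orthogonalization is only required to return a basis for the range of some $Y+E$ with $\|E\|_2\le u\|Y\|_2$. Even if all other operations are exact, this permits
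$$\mathrm{err}\ge2^{-1/2}\min\{\sigma,\ u/\sigma^{2p-1}\}.$$

*Proof.* All operations not mentioned are exact. We use coordinates with respect to $v_1,v_2,v_3$.

Suppose that the two columns entering the last multiplication have exact images $(c_a,d_a,0)$, with $|c_a|\ge\chi>0$ and $|d_a|\le\sigma^{2p}$. Label them so that $|c_1|\ge|c_2|$. Both columns have norm at least $\chi$, so we may add the error $\beta v_3$ to the second image, where $\beta=u\chi/8$. The vector
$$z=(d_1\beta,\ -c_1\beta,\ c_1d_2-c_2d_1)$$
is orthogonal to both computed columns. Since $\beta\le|c_1|$, we have $\|z\|\le|c_1|(\beta+3\sigma^{2p})$. Therefore

$$\mathrm{err}\ge\frac{\|A^\top z\|}{\|z\|}\ge\frac{\sigma\beta}{\beta+3\sigma^{2p}}\ge\frac14\min\Big\{\sigma,\frac{u\chi}{8\sigma^{2p-1}}\Big\}.\tag{5.1}$$

(a) In the first multiplication of the last cycle, add $\pm(u/8)v_1$ to each column, with the sign of its first coordinate. Then (5.1) holds with $\chi=u/8$.

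(b) The first column of $A\Omega$ is $(g_1,\sigma g_2,0)$, with $g_1,g_2$ independent and standard normal. The event $|g_1|\le|g_2|\le2|g_1|$ has probability $\frac2\pi\arctan2-\frac12>\frac15$. The first coordinates of the two initial orthonormal columns have absolute values
$$\frac{|g_1|}{\sqrt{g_1^2+\sigma^2g_2^2}}\qquad\text{and}\qquad\frac{\sigma|g_2|}{\sqrt{g_1^2+\sigma^2g_2^2}}.$$
On this event both are at least $\sigma/2$. Apply (5.1) with $\chi=\sigma/2$.

(c) The basis $Q^-$ entering the last cycle spans $v_1$ and $v_2$. So $Y=(v_1v_1^\top+\sigma^{2p}v_2v_2^\top)Q^-$ and $\|Y\|_2=1$. Take $E=uv_3v_2^\top Q^-$. The range of $Y+E$ is spanned by $v_1$ and $\sigma^{2p}v_2+uv_3$. Hence $\mathrm{err}=\sigma u/\sqrt{u^2+\sigma^{4p}}$. ∎

**Remark 5.2.** For fixed $p$ and small $u$, the three parts have the following consequences.

- With $\sigma=u^{1/p}$, part (a) shows that the exponent $1/p$ cannot be improved. For larger $\sigma$, it shows that the term $\eta^2/\sigma_l^{2p-1}$ in $\xi$ has the right form.
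- With $\sigma=u^{1/(2p-1)}$, part (b) shows that the start-up restriction in (3.1) cannot be dropped when $p\ge2$.
- With $\sigma=u^{1/(2p)}$, part (c) recovers the rule of thumb. The columnwise guarantee in (M2) is what doubles the exponent.

These lower bounds concern the model, and do not assert that round-to-nearest produces the worst errors. A general SVD routine guarantees only a normwise bound, so part (c) is consistent with the plateau in [3, Table 3]. It does not establish the cause of the errors in that particular implementation.

## 6. Conclusions

We determined the attainable accuracy of randomized shifted power iteration with infrequent orthogonalization. With Householder QR, $p$ steps per cycle and the start-up condition (3.1), the worst-case error has order $u^{1/p}$, uniformly over all spectra and up to polynomial factors. This is the square of the customary estimate. In particular, the adaptively shifted T-HOSVD and ST-HOSVD can attain a rounding error term of order $u$ while their power steps orthogonalize only on the short side of each unfolding. Finding the true dependence on the dimensions remains open.
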